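# The Exact Mixing Exponent of Gibbs Decoding for Reed–Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reed–Muller (RM) codes achieve the capacity of the binary symmetric channel (BSC) when decoded by one sample from the posterior. The Gibbs decoder is a Markov chain designed to draw that sample. Xia, Kwan and Wang constructed a received word on which it needs at least $\exp(n^{1/2-o(1)})$ steps to mix, and left the average case open. For fixed crossover probability $0<p<1/2$, rate $0<R<1-H(p)$, and the standard monomial generator matrix, we determine the mixing time on every received word up to a factor $2^{o(n)}$. It is always exponential in $n$. With high probability it equals $2^{\gamma n+o(n)}$, where $\gamma=(\frac12-p)\log_2\frac{1-p}{p}-R$, which exceeds the cost of exhaustive search. The same exponent is the threshold for vanishing decoding error from any initial state independent of the message and the noise. We also prove a mixing-time lower bound of $\exp(n^{1-o(1)})$ on every received word for Gibbs decoding with any generator matrix, and for the chain that adds minimum-weight codewords.

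## I. Introduction

Reed–Muller codes date from the work of Muller [1] and Reed [2], but their performance at constant rate was understood only in the last decade. Kudekar et al. [3] proved that they achieve capacity on the erasure channel. For binary memoryless symmetric channels, Reeves and Pfister [4] obtained vanishing bit error below capacity, and Abbe and Sandon [5] obtained vanishing block error. These theorems concern maximum a posteriori (MAP) decoding. To our knowledge, no polynomial-time decoder is known to be reliable for constant-rate RM codes on a fixed BSC; see [6] for a recent account.

### A. Decoding by Posterior Sampling

Replacing the MAP estimate by a sample from the posterior at most doubles the error probability [7]. This suggests decoding by Markov chain Monte Carlo (MCMC), an approach introduced by Neal [8]. Huang [9] studied the Gibbs decoder, which resamples one message bit at a time, together with several variants. Jain, Rameshwar and Kashyap [10] used a chain that adds minimum-weight codewords to estimate weight enumerators, and their chain can also be run as a decoder.

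The closest earlier result is due to Xia, Kwan and Wang [11, Theorem 3]. At each rate below capacity, they exhibit one conditionally typical received word per blocklength on which the Gibbs decoder has mixing time at least $\exp(n^{1/2-o(1)})$. We know of no stronger bound. They note that their theorem leaves room for polynomial average-case complexity, and they leave open the complexity of other MCMC decoders.

### B. Main Contribution

We prove upper and lower bounds on the mixing time of the standard Gibbs decoder that match in the exponent for every received word (Theorem 3). At positive rates below capacity, this gives the exact typical and worst-case exponents. We then show that the typical exponent also governs decoding from an uninformed initial state (Theorem 4). Finally, at constant rate we prove a nearly exponential mixing-time lower bound for every posterior-sampling chain whose set of moves is not too large (Theorem 5).

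Our upper bound uses the method of random paths [12]. Changing coordinates in a fixed order with narrow cuts follows the cut-width argument of Berger, Kenyon, Mossel and Peres [13]. The narrow cuts of RM codes are familiar from their trellis complexity [14]. Theorem 5 enlarges the one-state trap of [11] to a cluster of states, in the spirit of shattering arguments for random spin systems (see, e.g., [15]). It also uses weight-enumerator results and methods from [16]–[19].

## II. Preliminaries

### A. Reed–Muller Codes

The code $\mathcal C=\mathrm{RM}(r,m)$ consists of the functions $\mathbf x:\mathbb F_2^m\to\mathbb F_2$ of degree at most $r$. It has length $n=2^m$, dimension $k=\binom m{\le r}$ and minimum distance $2^{m-r}$. Its dual is $\mathrm{RM}(m-r-1,m)$, whose nonzero words have weight at least $2^{r+1}$. A sequence of RM codes *has rate $R$* if $m\to\infty$ and $k/n\to R$. For $0<R<1$, the central limit theorem then gives $r=m/2+O(\sqrt m)$.

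Order $\mathbb F_2^m$ lexicographically, with $0<1$ and $z_1$ most significant. The standard generator matrix has a row $\mathbf g_u(z)=\prod_{i:u_i=1}z_i$ for each point $u$ of weight $|u|\le r$. The support of $\mathbf g_u$ consists of the points that dominate $u$ coordinatewise. Its first point is $u$, which we call the *pivot* of the row. The pivots are distinct, so they form an information set. For the same reason, the support of a nonzero codeword begins at the earliest pivot among the rows it uses.

Fix $0<p<1/2$, and put $\beta=\frac12\ln\frac{1-p}p$ and $\tau=\tanh\beta=1-2p$. A uniformly random codeword $\mathbf X^*$ is sent over $\mathrm{BSC}(p)$, and $\mathbf Y$ is received. For a received word $\mathbf y$ and a set $A\subseteq\mathbb F_2^m$, define
$$\sigma_z(\mathbf x)=(-1)^{\mathbf x(z)+\mathbf y(z)},\qquad S_A=\sum_{z\in A}\sigma_z,\qquad S=S_{\mathbb F_2^m}.$$
The posterior on $\mathcal C$ is $\mu=\pi/\Lambda$, where
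$$\pi(\mathbf x)=2^{-k}e^{\beta S(\mathbf x)},\qquad \Lambda=\Lambda(\mathbf y)=\sum_{\mathbf x\in\mathcal C}\pi(\mathbf x)=\frac{\Pr[\mathbf Y=\mathbf y]}{(p(1-p))^{n/2}}.\tag{1}$$
Pairing each codeword with its complement shows that $\Lambda\ge1$. For any $\beta'>0$, expanding $e^{\beta'\sigma}=(1+\sigma\tanh\beta')\cosh\beta'$ gives
$$2^{-k}\sum_{\mathbf x\in\mathcal C}e^{\beta'S_A(\mathbf x)}=(\cosh\beta')^{|A|}\sum_{\substack{\mathbf v\in\mathcal C^\perp\\ \operatorname{supp}\mathbf v\subseteq A}}(-1)^{\mathbf v\cdot\mathbf y}(\tanh\beta')^{\operatorname{wt}(\mathbf v)}.\tag{2}$$

We use two known results on RM codes.

**Theorem 1** ([5], [16]). *Consider a sequence of RM codes of rate $0<R<1$.*

1. *If $R<1-H(p)$, the MAP block error probability on $\mathrm{BSC}(p)$ tends to $0$.*
2. *If $0<\eta<1$ and $R<1-\log_2(1+\eta)$, then $\sum_{\mathbf x\in\mathcal C\setminus\{\mathbf 0\}}\eta^{\operatorname{wt}(\mathbf x)}\to0$.*

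Part 1 is [5, Theorem 1]. Together with [7], it implies that $\mu(\mathbf X^*)\to1$ in probability. Part 2 is the smoothing theorem of Pathegama and Barg [16, Theorem 4.5 in the arXiv version], with $\alpha=\infty$, applied to $\mathcal C^\perp$ at noise level $(1-\eta)/2$. The divergence in that theorem equals $\log_2\sum_{\mathbf x\in\mathcal C}\eta^{\operatorname{wt}(\mathbf x)}$. The result rests on inequalities of Samorodnitsky; see also [17].

### B. Markov Chains and Mixing Time

Let $P$ be a finite ergodic chain with stationary distribution $\mu$. Its mixing time $T_{\rm mix}$ is the least number of steps after which its law is within total variation distance $1/4$ of $\mu$, from every initial state. Its Dirichlet form is $\mathcal E(f)=\langle f,(I-P)f\rangle_\mu$. In particular, $\mathcal E(1_{\mathcal S})=\sum_{x\in\mathcal S,\,x'\notin\mathcal S}\mu(x)P(x\to x')$.

**Theorem 2** ([20, Section 4.5, Theorem 7.4, Chapters 12–13]).

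1. *After $jT_{\rm mix}$ steps, the total variation distance to $\mu$ is at most $2^{-j}$.*
2. *If $0<\mu(\mathcal S)\le1/2$, then $T_{\rm mix}\ge\mu(\mathcal S)/(4\mathcal E(1_{\mathcal S}))$.*
3. *If $P$ is reversible with nonnegative eigenvalues, and $\operatorname{Var}_\mu f\le\Gamma\mathcal E(f)$ for all $f$, then $T_{\rm mix}\le\lceil\Gamma\ln(4/\min_x\mu(x))\rceil$.*

### C. Gibbs Decoding

We identify each message with its codeword, so that flipping a message bit adds a row. From state $\mathbf x$, the Gibbs decoder chooses a uniformly random row $\mathbf g$ of the standard generator matrix. It moves to $\mathbf x+\mathbf g$ with probability $\mu(\mathbf x+\mathbf g)/(\mu(\mathbf x)+\mu(\mathbf x+\mathbf g))$, and otherwise stays at $\mathbf x$.

This chain is ergodic. It is an average of orthogonal projections in $L^2(\mu)$, so it is reversible with eigenvalues in $[0,1]$. Its Dirichlet form is
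$$\mathcal E(f)=\frac1k\sum_{\{\mathbf x,\mathbf x'\}}\frac{\mu(\mathbf x)\mu(\mathbf x')}{\mu(\mathbf x)+\mu(\mathbf x')}\,\big(f(\mathbf x)-f(\mathbf x')\big)^2,\tag{3}$$
where the sum is over unordered pairs that differ by a row. We write $T_{\rm mix}(\mathbf y)$ for its mixing time.

## III. Main Results

Define
$$\gamma=\Big(\frac12-p\Big)\log_2\frac{1-p}p-R.$$

**Theorem 3.** *Fix $0<p<1/2$. As $m\to\infty$, uniformly over $\log_2m\le r\le m$ and $\mathbf y\in\mathbb F_2^n$, the Gibbs decoder with the standard generator matrix satisfies*
$$\ln T_{\rm mix}(\mathbf y)=\ln\Lambda(\mathbf y)+O\Big(\frac{n\log m}{\sqrt m}\Big).\tag{4}$$
*For a sequence of RM codes of rate $0<R<1-H(p)$, the following also hold.*

1. *Every $\mathbf y$ satisfies $T_{\rm mix}(\mathbf y)\ge(4p(1-p))^{-Rn/2}\,2^{-o(n)}$.*
2. *$\frac1n\log_2T_{\rm mix}(\mathbf Y)\to\gamma$ in probability.*
3. *$\frac1n\log_2\max_{\mathbf y}T_{\rm mix}(\mathbf y)\to\frac12\log_2\frac{1-p}p-R$, and every codeword $\mathbf y$ attains this exponent.*

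**Remark 1.** The received word constructed in [11] is a polynomial of degree $\lceil\log_2(1/p)\rceil$. It is therefore a codeword for large $m$, and part 3 gives its exact exponent.

**Remark 2.** In nats, $(\frac12-p)\ln\frac{1-p}p=\sum_{j\ge1}\frac{\tau^{2j}}{2j-1}$, while the capacity is $\sum_{j\ge1}\frac{\tau^{2j}}{2j(2j-1)}$. Hence $\gamma\ge2(1-H(p))-R>R$. The typical mixing time is thus exponentially larger than the number of codewords. For $p=0.1$ and $R=0.5$, the typical exponent is about $0.768$ and the worst-case exponent is about $1.085$.

The mixing time refers to the worst initial state. The next theorem shows that a random initial state does not lower the exponent needed for reliable decoding.

**Theorem 4.** *Fix $0<p<1/2$ and $\varepsilon>0$, and consider a sequence of RM codes of rate $0<R<1$. Let $\mathbf X_0,\mathbf X_1,\dots$ be the states of the Gibbs decoder with the standard generator matrix.*

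1. *Let $\mathbf X_0$ be uniform on $\mathcal C$. Uniformly over $\mathbf y$, $b\in\mathbb F_2$ and $t\le e^{-\varepsilon n}\Lambda(\mathbf y)$,*
$$\Pr[\mathbf X_0(0)=\dots=\mathbf X_t(0)=b]\ge\tfrac14-o(1).$$
2. *Suppose $R<1-H(p)$. Let $\mathbf X_0$ have any law independent of $(\mathbf X^*,\mathbf Y)$, and let $t=\lfloor2^{\alpha n}\rfloor$ for a fixed $\alpha>0$. If $\alpha<\gamma$, then with probability at least $1/4-o(1)$, none of $\mathbf X_0,\dots,\mathbf X_t$ equals $\mathbf X^*$. If $\alpha>\gamma$, then $\Pr[\mathbf X_t=\mathbf X^*]\to1$.*

Our last result does not depend on a generator matrix. The *move set* of a chain $P$ on $\mathcal C$ is $\mathcal M=\{\mathbf x+\mathbf x':P(\mathbf x\to\mathbf x')>0\}$. Put
$$\ell=\lceil2\sqrt{m\ln m}\rceil,\qquad w=2^{m-\ell}=n^{1-o(1)}.$$

**Theorem 5.** *Fix $0<p<1/2$, and consider a sequence of RM codes of rate $0<R<1$. There is $c=c(p,R)>0$ such that the following holds for all large $m$ and every $\mathbf y$. Every ergodic time-homogeneous chain on $\mathcal C$ with stationary distribution $\mu$ and $|\mathcal M|\le e^{cw}$ has mixing time at least $e^{cw}$.*

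**Remark 3.** The chain in Theorem 5 may be nonreversible, and its move set may depend on $\mathbf y$. For any generator matrix, updating at most $j$ message bits at a time gives $|\mathcal M|\le(n+1)^j$. The theorem therefore covers block Gibbs decoding with blocks of up to $cw/\ln(n+1)$ bits. By Lemma 6 below, it also covers every chain whose moves have weight at most $w$, including the decoder derived from [10].

## IV. Proof of Theorem 3

The proof has two main steps. For the lower bound, we observe that flipping the constant coefficient complements the codeword, so the chain rarely does it. Nevertheless, both values of that coefficient have posterior mass $e^{-o(n)}$. For the upper bound, we join each codeword to a uniformly random one by changing message bits in the order of their pivots. We show that these paths overload no state by much more than a factor $\Lambda$.

Let $\mathcal A_b=\{\mathbf x\in\mathcal C:\mathbf x(0)=b\}$. A *path* is a sequence of codewords in which consecutive terms are equal or differ by a row.

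**Lemma 1.** *For $b\in\mathbb F_2$, we have $\mathcal E(1_{\mathcal A_b})\le1/(4k\Lambda)$ and $\mu(\mathcal A_b)\ge\frac12\exp(-2\beta\,2^{m-r})$.*

**Lemma 2.** *Let $\mathbf W_0,\dots,\mathbf W_L$ be a random path, and let $\mathcal G$ be an event such that $\Pr[\mathbf W_j=\mathbf x,\ \mathcal G]\le M\mu(\mathbf x)$ for all $j$ and $\mathbf x$. Then every $f$ satisfies*
$$\mathbb E\big[(f(\mathbf W_0)-f(\mathbf W_L))^2\,1_{\mathcal G}\big]\le4kL^2M\,\mathcal E(f).$$

Set $s=\lceil\frac12\log_2m\rceil$. For large $m$ we have $r\ge s+2$. Fixing $z_1,\dots,z_s$ divides $\mathbb F_2^m$ into $2^s$ consecutive *blocks*. For a union $F$ of blocks, let $\mathcal D_F$ consist of the words that vanish outside $F$ and restrict to a word of $\mathrm{RM}(r-s,m-s)$ on each block of $F$. The indicator of a block has degree $s$, so $\mathcal D_F\subseteq\mathcal C$. As a code on $F$, it has dual distance at least $2^{r-s+1}$.

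For a linear subcode $\mathcal V$, let $\Pi_{\mathcal V}\mu(\mathbf x)$ be the average of $\mu$ over $\mathbf x+\mathcal V$. Call $(\mathcal V,F)$ *admissible* if $\mathcal D_F\subseteq\mathcal V$ and the support of $\mathcal V$ lies in the union of $F$ and at most one further block.

**Lemma 3.** *Let $\xi=ns/\sqrt{m-s}+2\beta n2^{-s}$, so that $\xi=O(n\log m/\sqrt m)$. If $(\mathcal V,F)$ is admissible, then for all $\mathbf x\in\mathcal C$,*
$$\Pi_{\mathcal V}\mu(\mathbf x)\le e^{\xi-\beta S_F(\mathbf x)}\,\pi(\mathbf x).$$

The last lemma says that biasing independent coordinates towards $\mathbf y$ has little effect on the other coordinates. For $U\subseteq\mathbb F_2^m$, put
$$\rho_U=\prod_{z\in U}(1+\tau\sigma_z)=(\cosh\beta)^{-|U|}e^{\beta S_U}.$$

**Lemma 4.** *Let $\mathcal V$ be a linear subcode supported in a set $F$, with dual distance at least $\delta$ as a code on $F$. Suppose that $\mathcal V$ takes all $2^{|U|}$ patterns on $U\subseteq F$. Let $\lambda$ be a distribution on $\mathcal C$ that is invariant under adding words of $\mathcal V$. Then $\rho_U\lambda$ is a distribution, and under it*
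$$\Big|\mathbb E\prod_{z\in A}\sigma_z\Big|\le\tau^{\delta-|A|}\qquad\text{for every nonempty }A\subseteq F\setminus U.$$

**Proof of Lemma 1.** The all-one word $\mathbf 1$ is the only row that is nonzero at the point $0$, and $S(\mathbf x+\mathbf 1)=-S(\mathbf x)$. By (1) and (3),
$$\mathcal E(1_{\mathcal A_b})=\frac1k\sum_{\mathbf x\in\mathcal A_0}\frac{2^{-k}\Lambda^{-1}}{2\cosh(\beta S(\mathbf x))}\le\frac1{4k\Lambda}.$$
The codeword $\prod_{i\le r}(1+z_i)$ has weight $2^{m-r}$. Adding it exchanges $\mathcal A_0$ with $\mathcal A_1$ and changes $\mu$ by a factor of at most $\exp(2\beta\,2^{m-r})$. One of the two sets has mass at least $1/2$, which gives the second bound. ∎

**Proof of Lemma 2.** Fix a step $j$ and a pair $\{\mathbf x,\mathbf x'\}$. The probability that $\mathcal G$ occurs and step $j$ crosses this pair, in either direction, is at most
$$2M\min\{\mu(\mathbf x),\mu(\mathbf x')\}\le4M\frac{\mu(\mathbf x)\mu(\mathbf x')}{\mu(\mathbf x)+\mu(\mathbf x')}.$$
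By (3), $\mathbb E[(f(\mathbf W_j)-f(\mathbf W_{j-1}))^21_{\mathcal G}]\le4kM\mathcal E(f)$. The Cauchy–Schwarz inequality over the $L$ steps completes the proof. ∎

**Proof of Lemma 3.** Let $\mathcal D=\mathcal D_{\mathbb F_2^m}$ and $N\sim\mathrm{Bin}(m-s,\frac12)$. We have $k\le n\Pr[N\le r]$ and $\dim\mathcal D=n\Pr[N\le r-s]$. Each value of $N$ has probability at most $1/\sqrt{m-s}$, so
$$\Delta:=k-\dim\mathcal D\le ns/\sqrt{m-s}.$$

For a codeword $\mathbf v$ and a block $K$, let $\phi_K(\mathbf v)$ be the average of $e^{\beta S_K}$ over $\mathbf v+\mathcal D_K$. The indicator of $K$ belongs to $\mathcal D_K$, and adding it negates $S_K$. Thus $\phi_K(\mathbf v)\ge1$. Keeping only the coset $\mathbf v+\mathcal D$ in the sum that defines $\Lambda$ gives
$$\Lambda\ge2^{-\Delta}\prod_K\phi_K(\mathbf v)\ge2^{-\Delta}\prod_{K\subseteq F}\phi_K(\mathbf v).$$
It follows that
$$\Pi_{\mathcal D_F}\mu(\mathbf v)=\frac{e^{\beta S_{F^c}(\mathbf v)}}{2^k\Lambda}\prod_{K\subseteq F}\phi_K(\mathbf v)\le2^{\Delta-k}e^{\beta S_{F^c}(\mathbf v)}.$$
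Now average over $\mathbf v\in\mathbf x+\mathcal V$. Since $\mathcal D_F\subseteq\mathcal V$, the left side becomes $\Pi_{\mathcal V}\mu(\mathbf x)$. Outside $F$, the words $\mathbf v$ and $\mathbf x$ differ on at most one block, so $S_{F^c}(\mathbf v)\le S_{F^c}(\mathbf x)+2n2^{-s}$. The claim follows. ∎

**Proof of Lemma 4.** We may assume that $\lambda$ is uniform on one coset of $\mathcal V$. For $A'\subseteq F$, the $\lambda$-mean of $\prod_{z\in A'}\sigma_z$ is $\pm1$ if $A'$ is the support of a word of $\mathcal V^\perp$, and is $0$ otherwise. No nonzero word of $\mathcal V^\perp$ is supported in $U$.

Expand $\rho_U=\sum_{U'\subseteq U}\tau^{|U'|}\prod_{z\in U'}\sigma_z$. Only the term $U'=\emptyset$ has nonzero mean, so $\rho_U\lambda$ has total mass $1$. Given $A$, at most one $U'$ makes $A\cup U'$ the support of a dual word, because two such words would differ only inside $U$. Such a $U'$ has at least $\delta-|A|$ points, which gives the bound. ∎

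**Proof of Theorem 3.** *Lower bound in (4).* Apply Theorem 2 and Lemma 1 to whichever of $\mathcal A_0,\mathcal A_1$ has smaller mass. Since $2^{m-r}\le n/m$,
$$T_{\rm mix}(\mathbf y)\ge\tfrac12k\Lambda e^{-2\beta n/m}.$$

*Upper bound in (4).* Number the rows $\mathbf g^1,\dots,\mathbf g^k$ from the latest pivot to the earliest, and let $\mathcal V_j$ be the span of the first $j$ rows. For $j\ge1$, the code $\mathcal V_j$ consists exactly of the codewords that vanish before the pivot of $\mathbf g^j$. Let $F_j$ be the union of the blocks that follow the block containing this pivot, and let $F_0=\emptyset$. Each pair $(\mathcal V_j,F_j)$ is admissible.

Let $\mathbf X\sim\mu$, and let $\mathbf Z$ be an independent uniform codeword. Let $\mathbf W_j$ take its coefficients of $\mathbf g^1,\dots,\mathbf g^j$ from $\mathbf Z$ and its other coefficients from $\mathbf X$. This defines a path from $\mathbf X$ to $\mathbf Z$. Given $\mathbf X$, the word $\mathbf W_j$ is uniform on $\mathbf X+\mathcal V_j$, so its law is $\Pi_{\mathcal V_j}\mu$. Define
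$$\mathcal G=\{S_{F_j}(\mathbf W_j)\ge-n/m\text{ for all }j\}.$$
By Lemma 3, the hypothesis of Lemma 2 holds with $M=e^{\xi+\beta n/m}\Lambda$.

Given $\mathbf X$, the signs $\sigma_z(\mathbf W_j)$ for $z\in F_j$ are uniform and four-wise independent. Indeed, $\mathcal V_j$ contains $\mathcal D_{F_j}$, whose dual distance is at least $8$. Hence the conditional fourth moment of $S_{F_j}(\mathbf W_j)$ is at most $3n^2$. For large $m$ and every $\mathbf x$,
$$\Pr[\mathcal G^c\mid\mathbf X=\mathbf x]\le3km^4/n^2\le1/4.$$

Thus, for any $\mathbf x_1,\mathbf x_2$, at least half of all codewords $\mathbf z$ make both $(\mathbf x_1,\mathbf z)$ and $(\mathbf x_2,\mathbf z)$ satisfy $\mathcal G$. Average the inequality
$$(f(\mathbf x_1)-f(\mathbf x_2))^2\le2(f(\mathbf x_1)-f(\mathbf z))^2+2(f(\mathbf x_2)-f(\mathbf z))^2$$
first over these $\mathbf z$ and then over independent $\mathbf x_1,\mathbf x_2\sim\mu$. With Lemma 2, this gives
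$$\operatorname{Var}_\mu f\le4\,\mathbb E\big[(f(\mathbf X)-f(\mathbf Z))^21_{\mathcal G}\big]\le16k^3M\,\mathcal E(f).$$
Since $\min\mu\ge2^{-k}e^{-2\beta n}$, Theorem 2 yields $T_{\rm mix}(\mathbf y)=O(n^4M)$. This proves (4). It remains to evaluate $\Lambda$.

*Part 1.* Let $I$ be the set of pivots, and let $\nu=2^{-k}\rho_I$. Jensen's inequality and Lemma 4 with $\mathcal V=\mathcal C$ give
$$\Lambda=(\cosh\beta)^k\,\mathbb E_\nu e^{\beta S_{I^c}}\ge(\cosh\beta)^k\exp\big(-\beta n\tau^{2^{r+1}-1}\big).$$
The last factor tends to $1$, and $\cosh\beta=(4p(1-p))^{-1/2}$.

*Part 2.* We have $\Lambda(\mathbf Y)=2^{-k}e^{\beta S(\mathbf X^*)}/\mu(\mathbf X^*)$. In probability, $\mu(\mathbf X^*)\to1$ by Theorem 1, and $S(\mathbf X^*)/n\to1-2p$ by the law of large numbers. Hence $\frac1n\log_2\Lambda(\mathbf Y)\to\gamma$ in probability.

*Part 3.* By (2), $\Lambda(\mathbf y)\le\Lambda(\mathbf 0)$, with equality for every codeword $\mathbf y$. With $\theta=p/(1-p)$,
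$$\Lambda(\mathbf 0)=2^{-k}e^{\beta n}\sum_{\mathbf x\in\mathcal C}\theta^{\operatorname{wt}(\mathbf x)}.$$
Since $H(p)\ge-\log_2(1-p)=\log_2(1+\theta)$, Theorem 1 shows that the sum tends to $1$. ∎

## V. Proof of Theorem 4

Let $f(\mathbf x)$ be the probability that the chain started at $\mathbf x\in\mathcal A_b$ leaves $\mathcal A_b$ within $t$ steps. Lemma 1 implies that $f$ is small under $\mu$ and has a small Dirichlet form. We transfer this information to the uniform distribution along a random path.

The paths of Section IV do not suffice, since they may overload a state by a factor $e^{o(n)}\Lambda$, and we now need a factor much smaller than $\Lambda$. We obtain it by building up agreement with $\mathbf y$ on two sets of pivots before moving towards the posterior.

**Lemma 5.** *Under the hypotheses of Theorem 4, for all large $m$ and every $\mathbf y$, there are a random path $\mathbf W_0,\dots,\mathbf W_L$ with $L\le2k$ and an event $\mathcal G$ such that:*

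1. *$\mathbf W_0$ is uniform, and $\Pr[\mathbf W_0\in\mathcal A_b,\ \mathcal G]\ge\frac14-o(1)$ for each $b$, uniformly in $\mathbf y$;*
2. *$\Pr[\mathbf W_j=\mathbf x,\ \mathcal G]\le e^{-n^{0.4}}\Lambda\mu(\mathbf x)$ for all $j$ and $\mathbf x$;*
3. *$\Pr[\mathbf W_L=\mathbf x]\le e^{\varepsilon n/2}\mu(\mathbf x)$ for all $\mathbf x$.*

**Proof of Lemma 5.** *The pivots.* Fix an integer $a\ge1$ with $(1+2\beta)2^{-a}\le\varepsilon/2$, and take $m$ large enough that $s\ge a$. Put $q=\lceil m/10\rceil$ and
$$B=\{z:z_1=\dots=z_a=0\},\qquad B^*=\{z\in B:|z|\le r-a\},$$
$$Q=\{z:z_{a+1}=\dots=z_{a+q}=1\}.$$
Then $B$ is an initial interval and a union of blocks, and $|Q|\le n^{0.9}$. Let $\mathcal C_B\subseteq\mathcal C$ be the copy of $\mathrm{RM}(r-a,m-a)$ supported on $B$. It contains $\mathcal D_B$ and takes all patterns on $B^*$. Define
$$U_1=\{u\in B^*\cap Q:u_m=0\},\qquad U_2=\{u\in B^*:u_m=1\},$$
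and let $U=U_1\cup U_2$ and $J=|U|$. Since $r=m/2+O(\sqrt m)$, for large $m$ we have
$$|U_1|=\binom{m-a-q-1}{\le r-a-q}\ge\binom{2\lfloor0.39m\rfloor}{\lfloor0.39m\rfloor}\ge n^{0.7},\qquad |U_2|=(R+o(1))2^{-a-1}n.$$

List $U$ as $u_1,\dots,u_J$, with $U_1$ before $U_2$ and each part in lexicographic order. Write $U^j=\{u_1,\dots,u_j\}$. The row $\mathbf g_{u_j}$ vanishes on $U^{j-1}$. Within one part this follows from the ordering. Between the parts, it holds because rows with pivots in $U_2$ contain the factor $z_m$, which vanishes on $U_1$.

*The path.* Set $L=J+k$, and define
$$\nu_j=2^{-k}\rho_{U^j}\quad(0\le j\le J),\qquad \nu_{L-i}=\rho_U\,\Pi_{\mathcal V_i+\mathcal C_B}\mu\quad(0\le i\le k).$$
These are distributions by Lemma 4. The two definitions of $\nu_J$ agree because $\mathcal V_k=\mathcal C$.

We claim that for any two consecutive distributions, there is a row $\mathbf g$ such that they give the same mass to every pair $\{\mathbf x,\mathbf x+\mathbf g\}$. There are three cases.

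- For $1\le j\le J$, adding $\mathbf g_{u_j}$ preserves $\rho_{U^{j-1}}$ and negates $\sigma_{u_j}$. Averaging $\nu_j$ over this addition therefore gives $\nu_{j-1}$.
- If $\mathbf g^i$ vanishes on $U$, then adding it preserves $\rho_U$. Averaging $\nu_{L-i+1}$ over this addition gives $\nu_{L-i}$.
- If $\mathbf g^i$ does not vanish on $U$, then its pivot is dominated by a point of $B^*$, and so lies in $B^*$. Thus $1_B\,\mathbf g^i\in\mathcal C_B$. The codeword $\mathbf g^i+1_B\,\mathbf g^i$ vanishes on the initial interval $B$, so it belongs to $\mathcal V_{i-1}$. Hence $\mathcal V_i+\mathcal C_B=\mathcal V_{i-1}+\mathcal C_B$ and $\nu_{L-i}=\nu_{L-i+1}$.

We can therefore pass from each distribution to the next by resampling within a pair. This produces a random path with $\mathbf W_j\sim\nu_j$. Its first $|U_1|$ steps change only coordinates in $Q$. Statement 3 holds because
$$\nu_L=\rho_U\,\Pi_{\mathcal C_B}\mu\le2^{|B|}e^{2\beta|B|}\mu\le e^{\varepsilon n/2}\mu.$$

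*Concentration.* In the setting of Lemma 4, suppose that $\delta\ge n^{0.4}$ and that $A\subseteq F\setminus U$ is nonempty. Expand $S_A^h$ with $h=400$. At most $(h|A|)^{h/2}$ terms use every point an even number of times. Every other term has mean at most $\tau^{\delta-h}$ in absolute value. Markov's inequality gives
$$\Pr\big[|S_A|>n^{0.01}\sqrt{|A|}\big]=O(n^{-4}).\tag{5}$$

*The three stages.* Let $\mathcal G_0$ be the event $S_{Q^c}(\mathbf W_0)\ge n^{0.47}$. We bound $\psi_j=\ln(\nu_j(\mathbf W_j)/\pi(\mathbf W_j))$, using (5) once for each $j$.

For $j\le|U_1|$,
$$\psi_j=-j\ln\cosh\beta-\beta S_{Q^c}(\mathbf W_0)-\beta S_{Q\setminus U^j}(\mathbf W_j).$$
Apply (5) with the code $\mathcal C$ and $A=Q\setminus U^j$. On $\mathcal G_0$, outside the exceptional event, $\psi_j\le-\beta(n^{0.47}-n^{0.46})$.

For $|U_1|<j\le J$, apply (5) with the code $\mathcal C$ and $A=(U^j)^c$. Outside the exceptional event,
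$$\psi_j=-j\ln\cosh\beta-\beta S_A(\mathbf W_j)\le-n^{0.7}\ln\cosh\beta+\beta n^{0.51}.$$

For $j=L-i>J$, put $F=F_i\cup B$. The pair $(\mathcal V_i+\mathcal C_B,F)$ is admissible, so Lemma 3 gives
$$\psi_j\le\xi-J\ln\cosh\beta-\beta S_{F\setminus U}(\mathbf W_j).$$
The distribution $\Pi_{\mathcal V_i+\mathcal C_B}\mu$ is invariant under $\mathcal C_B\oplus\mathcal D_{F\setminus B}$. This code takes all patterns on $U$, and its dual distance on $F$ is at least $2^{r-s+1}\ge n^{0.4}$. So (5) applies with $A=F\setminus U$. Since $J=\Omega(n)$ and $\xi=o(n)$, we obtain $\psi_j\le-\Omega(n)$ outside the exceptional event.

Let $\mathcal G$ be $\mathcal G_0$ with all these exceptional events removed. They have total probability $O(n^{-3})$. On $\mathcal G$ we have $\psi_j\le-n^{0.4}$ for every $j$, which proves statement 2.

Finally, condition on $\mathbf W_0(0)=b$, an event of probability $1/2$. The signs at the other points are then uniform and $(2^{r+1}-2)$-wise independent. By the method of moments, $S_{Q^c}(\mathbf W_0)/\sqrt n$ converges to a standard normal variable, along any sequence of received words. Thus $\Pr[\mathcal G_0\mid\mathbf W_0(0)=b]\to1/2$ uniformly in $\mathbf y$, which proves statement 1. ∎

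**Proof of Theorem 4.** *Part 1.* Write $\mathcal A=\mathcal A_b$, and let $P_{\mathcal A}$ be the transition matrix with all rows and columns outside $\mathcal A$ set to zero. It is self-adjoint in $L^2(\mu)$, with eigenvalues in $[0,1]$. Put $f=1_{\mathcal A}-P_{\mathcal A}^t1_{\mathcal A}$. The probability we want to bound is $\mathbb E[(1_{\mathcal A}-f)(\mathbf W_0)]$.

On functions supported in $\mathcal A$, the Dirichlet form is the quadratic form of $I-P_{\mathcal A}$. Expand $1_{\mathcal A}$ in eigenvectors of $P_{\mathcal A}$, and use $(1-\zeta^t)^2\le\min\{1,t(1-\zeta)\}$ for $0\le\zeta\le1$. With Lemma 1, this gives
$$\mathcal E(f)\le\mathcal E(1_{\mathcal A})\le\frac1{4k\Lambda},\qquad \mathbb E_\mu f^2\le t\,\mathcal E(1_{\mathcal A})\le e^{-\varepsilon n}.$$
By Lemmas 2 and 5,
$$\begin{aligned}\mathbb E[f(\mathbf W_0)^21_{\mathcal G}]&\le2\,\mathbb E[(f(\mathbf W_0)-f(\mathbf W_L))^21_{\mathcal G}]+2\,\mathbb E f(\mathbf W_L)^2\\&\le2L^2e^{-n^{0.4}}+2e^{-\varepsilon n/2}=o(1).\end{aligned}$$
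Since $1_{\mathcal A}-f\ge0$, we conclude that
$$\mathbb E[(1_{\mathcal A}-f)(\mathbf W_0)]\ge\Pr[\mathbf W_0\in\mathcal A,\ \mathcal G]-\mathbb E[f(\mathbf W_0)1_{\mathcal G}]\ge\tfrac14-o(1).$$

*Part 2.* The process $\mathbf X_j+\mathbf X^*$ is the Gibbs decoder whose received word is the noise $\mathbf N=\mathbf Y+\mathbf X^*$. Its initial state is uniform and independent of $\mathbf N$. Also, $\Lambda(\mathbf N)=\Lambda(\mathbf Y)=2^{\gamma n+o(n)}$ with probability $1-o(1)$.

If $\alpha<\gamma$, apply part 1 to this process with $b=1$ and $\varepsilon<(\gamma-\alpha)\ln2$. With probability at least $1/4-o(1)$, each of $\mathbf X_0,\dots,\mathbf X_t$ differs from $\mathbf X^*$ at the point $0$.

If $\alpha>\gamma$, then $t/T_{\rm mix}(\mathbf Y)\to\infty$ in probability by Theorem 3. The claim follows from Theorem 2 and the fact that $\mu(\mathbf X^*)\to1$. ∎

## VI. Proof of Theorem 5

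We first show that there are few codewords of weight at most $w$. We then draw a state from the posterior of a much noisier channel. From such a state, any fixed move of larger weight almost always causes a large drop in $\mu$. A union bound shows that the ball of radius $w$ around the state is a bottleneck.

Let $\mathcal L=\{\mathbf x\in\mathcal C:\operatorname{wt}(\mathbf x)\le w\}$. Choose $\beta_0>0$ with $1+\tanh\beta_0<2^R$, and put $\kappa=\frac12\ln\cosh\beta_0$. Let $\mu_0$ be the distribution on $\mathcal C$ proportional to $e^{\beta_0S}$. Both lemmas below assume the hypotheses of Theorem 5.

**Lemma 6.** *We have $\ln|\mathcal L|=o(w)$.*

**Lemma 7.** *For large $m$, uniformly in $\mathbf y$, we have $\max_{\mathbf x}\mu_0(\mathbf x)\le e^{-\Omega(n)}$, and every $\mathbf g\in\mathcal C$ satisfies*
$$\mu_0\big\{\mathbf x:\mu(\mathbf x+\mathbf g)\ge e^{-2\beta\kappa\operatorname{wt}(\mathbf g)/\beta_0}\mu(\mathbf x)\big\}\le2e^{-\kappa\operatorname{wt}(\mathbf g)}.$$

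Lemma 6 follows from the estimates of Sberlo and Shpilka [19]. For completeness, we derive it by the derivative method of Kaufman, Lovett and Porat [18].

**Proof of Lemma 6.** Let $b_j$ be the base-two logarithm of the number of codewords of weight at most $2^{m-j}$. Then $b_{r+1}=0$. Fix $\ell\le j\le r$, put $i=j-3$, and let $\mathbf x$ be a codeword of weight at most $2^{m-j}$. For independent uniform points $v_1,\dots,v_i$, consider the derivative
$$\partial\mathbf x(z)=\sum_{T\subseteq[i]}\mathbf x\Big(z+\sum_{h\in T}v_h\Big).$$
At each $z$, it differs from $\mathbf x(z)$ with probability at most $2^{i-j}=1/8$. The majority of $2j+5$ independent derivatives is therefore wrong at $z$ with probability at most $(7/16)^{(2j+5)/2}\le2^{-j-2}$. So some such majority is within distance $2^{m-j-2}$ of $\mathbf x$. Assign one to each $\mathbf x$. Two codewords with the same assigned word differ by a codeword of weight at most $2^{m-j-1}$.

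A derivative is zero if its directions are linearly dependent. Otherwise, it is a polynomial of degree at most $r-i$ on the quotient of $\mathbb F_2^m$ by their span. Counting the directions and these polynomials gives
$$b_j\le b_{j+1}+(2j+5)\Big(m^2+\binom{m-i}{\le r-i}\Big).$$
Since $i\ge\ell-3$ and $m-2r=O(\sqrt m)$, Hoeffding's inequality gives, for large $m$,
$$\binom{m-i}{\le r-i}\le2^{m-i}\exp\Big(-\frac{(i+m-2r)^2}{2m}\Big)\le2^{m-i}m^{-3/2}.$$
Summing over $j$, we obtain $b_\ell=O(m^4+w/\sqrt m)=o(w)$. ∎

**Proof of Lemma 7.** The dual codes have rate $1-R<1-\log_2(1+\tanh\beta_0)$. By (2) and Theorem 1,
$$2^{-k}\sum_{\mathbf x\in\mathcal C}e^{\beta_0S_A(\mathbf x)}=(1+o(1))(\cosh\beta_0)^{|A|},\tag{6}$$
uniformly in $A$ and $\mathbf y$. Taking $A=\mathbb F_2^m$ shows that $\mu_0(\mathbf x)\le2\cdot2^{-k}(1+\tanh\beta_0)^n=e^{-\Omega(n)}$.

Now let $A$ be the support of $\mathbf g$. Applying (6) to $A^c$ and to $\mathbb F_2^m$ gives $\mathbb E_{\mu_0}e^{-\beta_0S_A}\le2e^{-2\kappa|A|}$. By Markov's inequality,
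$$\mu_0\{S_A\le\kappa|A|/\beta_0\}\le2e^{-\kappa|A|}.$$
The claim follows because $\mu(\mathbf x+\mathbf g)/\mu(\mathbf x)=e^{-2\beta S_A(\mathbf x)}$. ∎

**Proof of Theorem 5.** Put $c=\frac\kappa4\min\{1,\beta/\beta_0\}$ and $\mathcal H=(\mathcal L+\mathcal M)\setminus\mathcal L$. Every word of $\mathcal H$ has weight greater than $w$. By Lemma 6, $|\mathcal H|\le e^{2cw}$ for large $m$.

Call $\mathbf x$ a *trap* if $\mu(\mathbf x+\mathbf g)\le e^{-8cw}\mu(\mathbf x)$ for all $\mathbf g\in\mathcal H$. By Lemma 7, the traps have $\mu_0$-mass at least $1-2e^{(2c-\kappa)w}=1-o(1)$. A Hamming ball of radius $2w=o(n)$ contains $e^{o(n)}$ words, so it has $\mu_0$-mass $o(1)$. There are therefore two traps at distance greater than $2w$. Their translates of $\mathcal L$ are disjoint, so one of these traps, say $\mathbf x$, satisfies $\mu(\mathbf x+\mathcal L)\le1/2$.

Every step that leaves $\mathbf x+\mathcal L$ ends in $\mathbf x+\mathcal H$. By stationarity, the Dirichlet form of the given chain satisfies
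$$\mathcal E(1_{\mathbf x+\mathcal L})\le\mu(\mathbf x+\mathcal H)\le e^{-6cw}\mu(\mathbf x)\le e^{-6cw}\mu(\mathbf x+\mathcal L).$$
Theorem 2 gives $T_{\rm mix}\ge e^{6cw}/4\ge e^{cw}$ for large $m$. ∎

## VII. Conclusion

At every positive rate below the capacity of the BSC, the mixing time of the standard Gibbs decoder equals $\Lambda(\mathbf y)$ up to a factor $2^{o(n)}$. On typical channel outputs, both mixing and reliable decoding from an uninformed initial state take exponentially longer than exhaustive search. Changing the generator matrix, or using minimum-weight moves, leaves the mixing time at least $\exp(n^{1-o(1)})$.

We do not know whether some generator matrix achieves mixing time $2^{o(n)}$ below capacity. Theorem 5 concerns the worst initial state of a time-homogeneous chain, so it does not settle the performance of annealing schedules or of decoders initialized using the received word.
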